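\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tikz,thmtools,thm-restate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Graph-Theoretical Basis of Local Influence Profiles\\ on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Teng and Zhang proved that breadth-first search (BFS) on layered graphs gives a basis of the space of influence profiles. Their basis uses every possible edge, so it describes the complete network. We study the question for a given network:
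\begin{quote}
{\em Which influence profiles are linear combinations of the network's own subgraphs, and what is a basis for them?}
\end{quote}
We answer it for every finite directed network with positive edge delays. The BFS instances of the subgraphs span exactly the solutions of an explicit, irredundant system of \emph{locality} equations. The dimension of this space is the number of \emph{frames}, which are acyclic subgraphs satisfying a closure condition. For every rational $p\in(0,1)$, the independent cascade models with probability $p$ on the frames form a basis. We also give an explicit basis of the integer points. On the complete network with unit delays every profile is local, and we show that the layered graphs are a basis over the integers.

For convex classes of local profiles that contain the subgraph instances, such as all mixtures of triggering models on the network, we obtain a complete characterization of Bayesian centralities. We also show that no Bayesian centrality agrees on all directed graphs with betweenness (on four or more nodes) or with PageRank (on three or more nodes).
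\end{abstract}

\section{Introduction}

An influence model on a social network assigns to each seed set a random cascade of activations. The list of these distributions, one for each seed set, is the model's \emph{influence profile}. It records everything that can be learned by seeding the network and watching the activation times. The profile depends both on how individuals respond to their neighbors and on which pairs are neighbors. This paper isolates the second dependence.

\begin{quote}
{\em What linear structure does a network impose on the influence processes that run on it?}
\end{quote}

\subsection{Motivations}

A \emph{layered graph} has disjoint nonempty layers $R_0,\dots,R_t$, all edges from each layer to the next, and no other edges. The main theorem of Chen, Teng and Zhang~\cite[Theorem~2.1]{CTZ} says that every influence profile on $n$ nodes is a unique affine combination of the BFS instances of layered graphs, the edgeless graph included. Hence a \emph{Bayesian} centrality, meaning one that is linear under mixtures, is determined by its values on these instances.

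This theorem makes no use of the network on which a profile lives. There are at least $n!$ layered graphs, and in a sparse network few of them are subgraphs. Keeping only those few does not work. A directed path with $m$ edges contains $\binom{m+1}{2}+1$ layered graphs, while its subgraphs span a space of dimension $2^m$ (Proposition~\ref{prop:independent}). Keeping all subgraphs does not give a basis of all profiles either. In general they are linearly dependent and fail to span.

Thus a basis theorem for a given network must identify both the space and the basis. This is also needed for a question left open in~\cite{CTZ}, which asks for characterizations of centrality on restricted classes of profiles, such as triggering models.

\subsection{Our Contributions}

A \emph{network} $H=(V,E)$ is a finite directed graph without loops in which each edge $e$ has a delay $\ell_e>0$. Parallel edges are allowed, which lets one model random delays taking finitely many values. We put $n=|V|$ and $m=|E|\ge1$, write $e=uv$ when $e$ goes from $u$ to $v$, and write $\ell(\pi)$ for the total delay of a walk $\pi$. A \emph{unit network} has no parallel edges and has all delays equal to $1$. This is the setting of~\cite{CTZ}. We identify subgraphs with subsets of $E$.

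The following subgraphs take over the role of layered graphs.

\begin{definition}[Frame]\label{def:frame}
Let $F\subseteq E$ be acyclic. A \emph{sender} is a node with an out-edge in $F$. Let $\lambda(v)\ge 0$ be the largest delay of a path in $F$ that ends at $v$. A \emph{shortcut} is a walk $\pi$ in $H$ with at least one edge, from a sender $u$ to a node $v$, such that no interior node of $\pi$ is a sender and
\[
\lambda(u)+\ell(\pi)\le\lambda(v).
\]
We call $F$ a \emph{frame} if it contains the first edge of every shortcut. The set of frames is $\cF$.
\end{definition}

Our main result, Theorem~\ref{thm:main}, holds for every network. It lists the linear equations satisfied by the subgraph instances, shows that their span has dimension $|\cF|$, and gives an explicit basis consisting of one independent cascade instance on each frame. The equations say that a seed cannot affect an event that it cannot reach in time. They hold whenever nodes react only to the past activations of their in-neighbors, even if the reactions are correlated, non-monotone or time-dependent. So every such model is a signed mixture of BFS instances of acyclic subgraphs of its own network.

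Our explicit basis consists of stochastic instances. A deterministic basis can be obtained by choosing one subgraph of each frame, but for general networks we prove only that such a choice exists.

In addition to the basis theorem, we obtain:
(a) the exact unit networks on which subgraphs span all profiles, and an integral strengthening of the layered-graph theorem;
(b) the exact networks on which all subgraph instances are independent;
(c) a characterization of Bayesian centralities on convex classes of local profiles that contain the subgraph instances, by an optimal number $|\cF|\le(2+m/n)^n$ of test instances; and
(d) an exact criterion for a graph centrality to have a Bayesian extension, together with obstructions for betweenness and PageRank.

\subsection{Related Work}

The closest work is~\cite{CTZ}. We take from it the notions of cascading-sequence profile, BFS instance and conformity, and the method of deriving centrality characterizations from a basis. The Bayesian axiom and an earlier basis argument, for profiles that record only the final active set, are due to Chen and Teng~\cite{CT}.

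The independent cascade (IC), triggering and general threshold models are those of Kempe, Kleinberg and Tardos~\cite{KKT}. Equivalences among more general models are studied in~\cite{CTZ2}. Chen~\cite{Chen} analyzes general threshold models through signed triggering distributions, so signed live-edge representations of that model are not new here. We determine all profiles that have such a representation. Product formulas for the probability of a complete cascade are standard; see Kagan, Levina and Zhu~\cite{KLZ}, who also study identifiability of model parameters. Our proof uses a product formula for a truncated cascade.

The locality equations are analogues of no-signalling conditions. Abramsky and Brandenburger~\cite{AB} and Al-Safi and Short~\cite{AS} showed that no-signalling correlations are the signed mixtures of local deterministic ones, and these results suggested the form of Theorem~\ref{thm:main}(a). Akbar, Pusuluk and M\"ustecapl{\i}o\u{g}lu~\cite{APM} describe the affine hull for agents that apply arbitrary local functions along a fixed acyclic schedule. In our problem the network may have cycles, the order of events depends on the seeds and on the outcome, and the spanning family is restricted to BFS on subgraphs.

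\section{Algebraic Characterization of Influence on a Given Network}

This section defines the space of local profiles and states the basis theorem. All proofs are in Appendix~\ref{app}.

\subsection{Stochastic Diffusion Model}

\begin{definition}[Cascade and Influence Profile]
A \emph{cascade} on $H$ is a map $d:V\to[0,\infty]$ such that each $v$ with $0<d(v)<\infty$ has a \emph{tight} in-edge, that is, an edge $e=uv$ with $d(u)+\ell_e=d(v)$. A node is \emph{active} if $d(v)<\infty$. We write
\[
S(d)=\{v:d(v)=0\},\qquad A(d)=\{v:0<d(v)<\infty\},
\]
and call $S(d)$ the seed set. Let $\cD$ be the set of cascades. A \emph{profile} is a nonnegative vector $P\in\R^{\cD}$ with $\sum_{d:S(d)=S}P(d)=1$ for every $S\subseteq V$.
\end{definition}

On a unit network, the sets $S_t=\{v:d(v)\le t\}$ form a cascading sequence in the sense of~\cite{CTZ}. We also allow the empty seed set, whose only cascade is $o\equiv\infty$. Every profile has $P(o)=1$, so linear and affine independence of profiles coincide.

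Tight edges, followed backwards, lead to a seed. A cascade is therefore determined by marking each node as a seed, as inactive, or with a tight in-edge. Writing $E_v$ for the set of edges entering $v$, we get
\begin{equation}\label{eq:count}
|\cD|\le\prod_v(2+|E_v|)\le(2+m/n)^n.
\end{equation}

For $G\subseteq E$, the \emph{BFS instance} $P_G$ gives probability one to the shortest-path distance vector $d_G(S,\cdot)$, for each seed set $S$. The \emph{IC instance} $P_{F,p}$ is the expectation of $P_G$ when $G$ keeps each edge of $F$ independently with probability $p$.

To describe more general dynamics, write $a\sim_\theta b$ if $a=b$ or both $a$ and $b$ exceed $\theta$. This equivalence relation says that two times cannot be told apart by time $\theta$. We apply it to vectors coordinatewise.

\begin{definition}[Rule-Based Model]
A \emph{rule} $\phi$ gives each node $v$ a map $\phi_v:(0,\infty]^{E_v}\to(0,\infty]$ such that $\phi_v(a)$ is $\infty$ or a coordinate of $a$, and $a\sim_\theta a'$ implies $\phi_v(a)\sim_\theta\phi_v(a')$ for all $\theta\ge0$. Its \emph{run} from $S$ is the unique cascade $g$ with seed set $S$ and
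\begin{equation}\label{eq:run}
g(v)=\phi_v\big((g(u)+\ell_e)_{e=uv\in E_v}\big)\qquad(v\notin S).
\end{equation}
A \emph{rule-based model} draws a random rule, independently of the seed set, and outputs its run.
\end{definition}

BFS on $G$ is the rule $\phi_v(a)=\min_{e\in G\cap E_v}a_e$, with $\min\emptyset=\infty$. A threshold rule returns the first arrival time at which the arrivals so far meet the node's threshold. Thus IC, triggering and general threshold models are rule-based.

\subsection{Local Influence Profiles}

Given a cascade, an inactive node can be ignored after the last moment at which it could still affect the activation of an active node.

\begin{definition}[Horizon]
The \emph{horizon} $h_d$ of a cascade $d$ equals $d$ on active nodes. For an inactive node $u$, the value $h_d(u)$ is the maximum of $0$ and the numbers $d(v)-\ell(\pi)$, where $\pi$ is a walk from $u$ through inactive nodes to an active node $v$.

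A cascade $g$ \emph{extends} $d$, written $g\succeq d$, if $g=d$ on the active nodes of $d$ and $g>h_d$ on the other nodes. For $P\in\R^{\cD}$ put
\[
\widehat P(d)=\sum_{g\succeq d}P(g).
\]
\end{definition}

The edges that carry an attempt at influence no later than the horizon form the subgraph
\[
F(d)=\{e=uv\in E:\ d(u)+\ell_e\le h_d(v)\}.
\]
A seed is \emph{idle} if it has no out-edge in $F(d)$. The cascade is \emph{reduced} if it has no idle seed. Let $\bar d$ be obtained from $d$ by giving every idle seed the value $\infty$. Figure~\ref{fig:example} gives an example.

\begin{figure}[t]
\centering
\begin{tikzpicture}[v/.style={circle,draw,minimum size=2em},>=stealth]
\node[v,label=above:{$0$}] (a) at (0,0.6) {$a$};
\node[v,label=above:{$1$}] (b) at (2,0.6) {$b$};
\node[v,label=right:{$2$}] (c) at (4,0) {$c$};
\node[v,label=below:{$0$}] (y) at (-2,-0.6) {$y$};
\node[v,label=below:{$0$}] (w) at (0,-0.6) {$w$};
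\node[v,label=below:{$\infty$}] (x) at (2,-0.6) {$x$};
\draw[->,thick] (a)--(b); \draw[->,thick] (b)--(c); \draw[->,thick] (w)--(x);
\draw[->,dashed] (y)--(w); \draw[->,dashed] (x)--(c);
\end{tikzpicture}
\caption{A cascade $d$ on a unit network. The solid edges form $F(d)$. The inactive node $x$ has horizon $1$. The seed $y$ is idle. The seed $w$ is not idle, although it activates nobody.}
\label{fig:example}
\end{figure}

\begin{restatable}{lemma}{lemframes}\label{lem:frames}
(a) For every cascade $d$, the map $\bar d$ is a reduced cascade with $A(\bar d)=A(d)$, $h_{\bar d}=h_d$ and $F(\bar d)=F(d)$.
(b) The map $d\mapsto F(d)$ is a bijection from reduced cascades to frames.
\end{restatable}

We write $d_F$ for the reduced cascade with frame $F$.

\begin{definition}[Locality]
A vector $P\in\R^{\cD}$ is \emph{local} if
\begin{equation}\label{eq:local}
\widehat P(d)=\widehat P(\bar d)\qquad\text{for every non-reduced cascade }d.
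\end{equation}
The linear space of local vectors is $\cW$.
\end{definition}

If $A(d)=\emptyset$, then $h_d=0$ and $\bar d=o$, and \eqref{eq:local} just says that the entries with seed set $S(d)$ sum to $P(o)$.

\begin{restatable}{proposition}{proplocal}\label{prop:local}
The profile of every rule-based model on $H$ is local.
\end{restatable}

\subsection{A Graph-Theoretical Basis of Local Profiles}

\begin{restatable}[Frame Basis]{theorem}{thmmain}\label{thm:main}
For every network $H$, the following hold.
\begin{enumerate}
\item[(a)] The instances $P_G$, $G\subseteq E$, span $\cW$. The equations \eqref{eq:local} are linearly independent, and $\dim\cW=|\cF|$.
\item[(b)] For every rational $p\in(0,1)$, the IC instances $P_{F,p}$, $F\in\cF$, form a basis of $\cW$.
\item[(c)] The vectors $Q_F=\sum_{G\subseteq F}(-1)^{|G|}P_G$, $F\in\cF$, form a $\Z$-basis of $\cW\cap\Z^{\cD}$.
\item[(d)] There are subgraphs $G_F\subseteq F$, $F\in\cF$, whose BFS instances form a basis of $\cW$.
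\end{enumerate}
\end{restatable}

With Proposition~\ref{prop:local}, this shows that the IC, triggering, general threshold and rule-based models on $H$ all have the same affine hull, of dimension $|\cF|-1$. Moreover, the profile of each deterministic rule is an integer combination of BFS instances of acyclic subgraphs of $H$.

The idea of the proof is to view each coordinate
\[
c_F(G)=\widehat{P_G}(d_F)\in\{0,1\}
\]
as a polynomial in the edge indicators of $G$. The horizon is late enough that this polynomial factors over the nodes. It involves only edges of $F$, and their full product has coefficient $\pm1$. The horizon is also early enough that this leading monomial identifies the reduced cascade, which is the content of Lemma~\ref{lem:frames}(b). The theorem then follows by triangularity and a comparison of degrees.

The value $p=1$ must be excluded in (b). In the unit network with $E=\{av,aw,bw\}$, we have
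\begin{equation}\label{eq:N}
P_{\{aw\}}+P_{\{aw,av,bw\}}=P_{\{aw,av\}}+P_{\{aw,bw\}},
\end{equation}
since $bw$ has no effect when $a$ is a seed and $av$ has no effect otherwise. All four subgraphs are frames.

The next two propositions locate the extreme cases. The first contains the theorem of~\cite{CTZ} and adds integrality to it.

\begin{restatable}{proposition}{propcomplete}\label{prop:complete}
Let $H$ be a unit network.
(a) Every profile on $H$ is local if and only if every in-degree is $0$ or $n-1$.
(b) If $H$ is complete, the BFS instances of the layered graphs, the edgeless graph included, form a $\Z$-basis of $\cW\cap\Z^{\cD}$.
\end{restatable}

At the other extreme, all the $P_G$ are independent. Equivalently, the profile of a random subgraph always determines its distribution, however its edges are correlated.

\begin{restatable}{proposition}{propindependent}\label{prop:independent}
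The instances $P_G$, $G\subseteq E$, are linearly independent if and only if $H$ is acyclic and has no pair of paths $\pi,\pi'$ of the following kind: they enter the same final node by different edges, $\ell(\pi)\le\ell(\pi')$, and $\pi$ starts at a node of out-degree at least two.
\end{restatable}

\section{Influence-Based Centrality on a Given Network}

\subsection{Characterization of Bayesian Centralities}

Call a set $\cC$ of profiles on $H$ \emph{admissible} if it is convex and contains $P_G$ for all $G\subseteq E$. Mixtures of triggering models, mixtures of general threshold models, and rule-based models give three admissible classes of local profiles.

Following~\cite{CT,CTZ}, a centrality $\psi:\cC\to\R^V$ is \emph{Bayesian} if
\[
\psi(\alpha P+(1-\alpha)P')=\alpha\psi(P)+(1-\alpha)\psi(P')\qquad(P,P'\in\cC,\ 0\le\alpha\le1).
\]
It \emph{conforms} with a graph centrality $\mu:2^E\to\R^V$ if $\psi(P_G)=\mu(G)$ for all $G\subseteq E$. It is \emph{anonymous} if it commutes with the automorphisms of $H$. Unlike in~\cite{CTZ}, these conditions refer to no graph outside $H$.

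\begin{restatable}[Characterization of Bayesian Centrality]{theorem}{thmcentrality}\label{thm:centrality}
Let $\cC$ be admissible and let $p\in(0,1)$ be rational.
\begin{enumerate}
\item[(a)] The values of a Bayesian centrality on the instances $P_{F,p}$, $F\in\cF$, can be prescribed arbitrarily. They determine its values on all local profiles in $\cC$, and no family of fewer than $|\cF|$ profiles does so.
\item[(b)] If $P\in\cC$ is not local, the value at $P$ can be changed arbitrarily without changing any value at a local profile.
\item[(c)] Some Bayesian centrality conforms with $\mu$ if and only if $\mu_v=\sum_{F\in\cF}\gamma_{v,F}\,c_F$ for all $v$, with real coefficients $\gamma_{v,F}$. These coefficients are then unique, and every conforming Bayesian centrality satisfies $\psi_v(P)=\sum_F\gamma_{v,F}\widehat P(d_F)$ for all local $P\in\cC$.
\end{enumerate}
\end{restatable}

The proof treats each coordinate of $\psi$ separately, so it also applies to group centralities.

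For a permutation-invariant function $f:[0,\infty]^V\to\R$, the sphere-of-influence centralities of~\cite{CTZ} are
\[
\mu[f]_v(G)=f(d_G(\{v\},\cdot)),\qquad \psi[f]_v(P)=\sum_{d:S(d)=\{v\}}P(d)f(d).
\]

\begin{restatable}{corollary}{corsphere}\label{cor:sphere}
On an admissible class of local profiles, $\psi[f]$ is the only Bayesian centrality conforming with $\mu[f]$. On the class of all profiles of a unit network, it is the only anonymous Bayesian centrality conforming with $\mu[f]$ if and only if every in-degree is $0$ or $n-1$.
\end{restatable}

\subsection{Betweenness and PageRank}

Chen, Teng and Zhang ask how to extend betweenness and PageRank, and suggest that more information about the propagation may be needed. Under their Bayesian axiom it is needed. Both measures violate four-term relations like \eqref{eq:N}.

\begin{restatable}{proposition}{propimpossible}\label{prop:impossible}
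Let $H$ be the complete unit network and let $\cC$ be admissible. If $n\ge4$, no Bayesian centrality conforms with shortest-path betweenness. If $n\ge3$, none conforms with PageRank, for any damping factor $\alpha\in(0,1)$, with uniform teleportation and uniform jumps from nodes without out-edges.
\end{restatable}

\section{Future Work}

It would be useful to make the deterministic basis of Theorem~\ref{thm:main}(d) explicit for every network. Our results describe the affine hull of the subgraph instances. The inequalities defining their convex hull remain to be found, as do sharp bounds on the coefficients of a signed mixture. Finally, Theorem~\ref{thm:centrality} assumes convexity and the presence of all subgraph instances. It does not cover the triggering models without their mixtures, or the mixtures of linear threshold models.

\appendix
\section{Omitted Proofs}\label{app}

Each result is repeated before its proof. Let $\epsilon>0$ be the least delay. For $h:V\to[0,\infty)$ put
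\[
\Gamma h(u)=\max\big(\{0\}\cup\{h(v)-\ell_e:\ e=uv\in E\}\big).
\]

\begin{lemma}\label{lem:unique}
Let $X\subseteq V$ and $b:V\to[0,\infty)$. Exactly one function $h:V\to[0,\infty)$ satisfies $h=b$ outside $X$ and $h=\max\{b,\Gamma h\}$ on $X$. Its value at $u$ is the maximum of $b(v)-\ell(\pi)$ over all nodes $v$ and all walks $\pi$ from $u$ to $v$ whose nodes before the last lie in $X$. The walk with no edges is allowed.
\end{lemma}
\begin{proof}
The maximum exists because delays are positive. Splitting off the first edge of a walk shows that it solves the equations.

Let $h$ be any solution. Induction on the number of edges gives $h(u)\ge b(v)-\ell(\pi)$ for each allowed walk. To attain equality, start at $u$. As long as the current node $w$ has $h(w)>b(w)$, it lies in $X$ and has an out-edge $e=ww'$ with $h(w')=h(w)+\ell_e$. Follow that edge. Since $h$ strictly increases, this produces an allowed walk $\pi$ ending at a node $v$ with $h(v)=b(v)$. Then $h(u)=b(v)-\ell(\pi)$.
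\end{proof}

Take $X$ to be the inactive nodes of a cascade $d$, with $b=0$ on $X$ and $b=d$ elsewhere. We find that $h_d$ is the unique solution of
\begin{equation}\label{eq:horizon}
h=d\ \text{ on active nodes},\qquad h=\Gamma h\ \text{ on inactive nodes}.
\end{equation}

\lemframes*
\begin{proof}[Proof of Lemma~\ref{lem:frames}]
(a) Tight edges belong to $F(d)$, so none leaves an idle seed. Hence $\bar d$ is a cascade, and $A(\bar d)=A(d)$. An idle seed $u$ has $\ell_e>h_d(v)$ for each $e=uv$, so $\Gamma h_d(u)=0=h_d(u)$. Thus $h_d$ solves \eqref{eq:horizon} for $\bar d$, and $h_{\bar d}=h_d$. Only nodes without out-edges in $F(d)$ were made inactive, so $F(\bar d)=F(d)$. Each remaining seed has an out-edge in this graph, so $\bar d$ is reduced.

(b) Let $F$ be any acyclic subgraph, with sender set $T$ and with $\lambda$ as in Definition~\ref{def:frame}. Let $k$ be the function of Lemma~\ref{lem:unique} for $X=V\setminus T$ and $b=\lambda$. By the formula in that lemma, an edge $e=uv$ with $u\in T$ begins a shortcut exactly when $\lambda(u)+\ell_e\le k(v)$. Each edge of $F$ is itself a shortcut. So $F$ is a frame if and only if
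\begin{equation}\label{eq:frame}
F=\{e=uv\in E:\ u\in T,\ \lambda(u)+\ell_e\le k(v)\}.
\end{equation}
We show that the inverse of $d\mapsto F(d)$ is given by
\begin{equation}\label{eq:decode}
d(u)=\begin{cases}\lambda(u)&\text{if }u\in T\text{ or }\lambda(u)>\Gamma k(u),\\ \infty&\text{otherwise.}\end{cases}
\end{equation}

Let $d$ be reduced, $h=h_d$ and $F=F(d)$. Senders are active, so $h(u)+\ell_e\le h(v)$ for $e=uv\in F$. Hence $F$ is acyclic and $\lambda\le h$. Every active node is reached from a seed by tight edges, and these lie in $F$. Therefore $\lambda=d=h$ on active nodes, in particular on $T$. Now let $u\notin T$.
\begin{itemize}
\item If $u$ is inactive, then $h(u)=\Gamma h(u)\ge\lambda(u)$.
\item If $u$ is active, then $d(u)>0$ because $d$ is reduced. Also $d(u)>h(v)-\ell_e$ for each $e=uv$, because $u\notin T$. So $h(u)=\lambda(u)>\Gamma h(u)$.
\end{itemize}
In both cases $h(u)=\max\{\lambda(u),\Gamma h(u)\}$, so $h=k$ by Lemma~\ref{lem:unique}. The two cases now give \eqref{eq:decode}, and the definition of $F(d)$ gives \eqref{eq:frame}. Thus $F(d)$ is a frame and determines $d$.

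Conversely, let $F$ be a frame and define $d$ by \eqref{eq:decode}. If $0<d(v)<\infty$, the last edge of a longest path of $F$ ending at $v$ is tight. So $d$ is a cascade. The function $k$ equals $\lambda=d$ on active nodes and equals $\Gamma k$ on the others, so $h_d=k$. An active node $u\notin T$ has $d(u)>\Gamma k(u)$. It is therefore not a seed and has no out-edge in $F(d)$. By \eqref{eq:frame}, $F(d)=F$. All seeds lie in $T$, so $d$ is reduced.
\end{proof}

Before the next proof we check that runs are well defined. Let $\Phi$ be the map given by the right side of \eqref{eq:run} on functions $V\to[0,\infty]$ with zero set exactly $S$. Any two such functions are related by $\sim_0$, and $g\sim_\theta g'$ implies $\Phi g\sim_{\theta+\epsilon}\Phi g'$. So there is at most one fixed point. Also $\Phi^ig\sim_{j\epsilon}\Phi^jg$ for all $i\ge j$, so the iterates have a limit $g^*$ with $g^*\sim_{j\epsilon}\Phi^jg$ for all $j$. This limit is a fixed point. It is a cascade because each finite value of $\phi_v$ is an arrival time.

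\begin{lemma}\label{lem:cone}
Let $d$ be a cascade with horizon $h$, and let $g$ be the run of a rule $\phi$ from $S(d)$. For each $v$ define $a^v\in(0,\infty]^{E_v}$ by $a^v_e=d(u)+\ell_e$ if $e=uv\in F(d)$, and $a^v_e=\infty$ otherwise. Then $g\succeq d$ if and only if
\begin{equation}\label{eq:test}
\phi_v(a^v)\sim_{h(v)}d(v)\qquad\text{for all $v$ with }h(v)>0.
\end{equation}
\end{lemma}
\begin{proof}
Let $B(\theta)$ be the assertion that $g(v)\sim_{\min\{\theta,h(v)\}}d(v)$ for all $v$. Since $g$ and $d$ have the same seeds, $B(0)$ holds, and nodes with $h(v)=0$ never violate $B(\theta)$. For $\theta\ge\max h$, the assertion $B(\theta)$ says exactly that $g\succeq d$.

Assume $B(\theta)$. Fix $v$ with $h(v)>0$, so that $v$ is not a seed, and put $\tau=\min\{\theta+\epsilon,h(v)\}$. We claim that $g(u)+\ell_e\sim_\tau d(u)+\ell_e$ for every $e=uv$. This is clear if $g(u)=d(u)$, or if both exceed $\theta$. In the remaining case both exceed $h(u)$. Then $u$ is inactive in $d$, so $h(u)+\ell_e\ge h(v)$ by \eqref{eq:horizon}, and both arrival times exceed $h(v)$. This proves the claim.

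The definition of $F(d)$ gives $d(u)+\ell_e\sim_{h(v)}a^v_e$. Applying $\phi_v$ and using \eqref{eq:run}, we conclude that $B(\theta)$ implies
\begin{equation}\label{eq:step}
g(v)\sim_{\min\{\theta+\epsilon,h(v)\}}\phi_v(a^v)\qquad\text{for all $v$ with }h(v)>0.
\end{equation}
If $g\succeq d$, then \eqref{eq:step} with $\theta=\max h$ gives \eqref{eq:test}. If \eqref{eq:test} holds, then \eqref{eq:step} shows that $B(\theta)$ implies $B(\theta+\epsilon)$. Induction from $B(0)$ gives $g\succeq d$.
\end{proof}

\proplocal*
\begin{proof}[Proof of Proposition~\ref{prop:local}]
For the profile of a single rule, $\widehat P(d)$ is the indicator of \eqref{eq:test}. That condition involves only $h_d$, $F(d)$, and the values of $d$ at senders of $F(d)$ and at nodes of positive horizon. By Lemma~\ref{lem:frames}(a), these are the same for $d$ and $\bar d$. So \eqref{eq:local} holds for each rule, and it is preserved by averaging.
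\end{proof}

For $G\subseteq E$ put $x_e=\one[e\notin G]$, and for $K\subseteq E$ put $x_K=\prod_{e\in K}x_e$.

\begin{lemma}\label{lem:poly}
For every frame $F$, the function $c_F$ is a multilinear polynomial with integer coefficients in the variables $x_e$, $e\in F$. The coefficient of $x_F$ is $\pm1$.
\end{lemma}
\begin{proof}
Let $d=d_F$ and $F_v=F\cap E_v$. For $v\in A(d)$, let $F_v^-$ consist of the edges of $F_v$ that are not tight. These edges deliver strictly before time $d(v)$.

Apply Lemma~\ref{lem:cone} to the BFS rule of $G$. At $v\in A(d)$, condition \eqref{eq:test} says that $G$ meets $F_v$ but misses $F_v^-$. At an inactive node of positive horizon, it says that $G$ misses $F_v$. Nodes of horizon zero have $F_v=\emptyset$. Hence
\[
c_F=\prod_{v\in A(d)}\big(x_{F_v^-}-x_{F_v}\big)\prod_{v\notin A(d)}x_{F_v}.
\]
The sets $F_v$ are disjoint and have union $F$. Each $v\in A(d)$ has a tight in-edge, so $F_v^-\subsetneq F_v$. The coefficient of $x_F$ is therefore $(-1)^{|A(d)|}$.
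\end{proof}

\thmmain*
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $d\succeq d$, and $g\succeq d$ with $g\ne d$ implies $A(g)\supsetneq A(d)$. So $P\mapsto\widehat P$ has a unitriangular integer matrix. It is an automorphism of both $\R^{\cD}$ and $\Z^{\cD}$.

In the new coordinates, each equation \eqref{eq:local} sets a different non-reduced coordinate equal to a reduced coordinate. Thus the equations are independent. By Lemma~\ref{lem:frames}(b), the map
\[
\Theta:\cW\to\R^{\cF},\qquad \Theta(P)=\big(\widehat P(d_F)\big)_{F\in\cF},
\]
is an isomorphism that takes $\cW\cap\Z^{\cD}$ onto $\Z^{\cF}$. In particular $\dim\cW=|\cF|$. Each $P_G$ lies in $\cW$ by Proposition~\ref{prop:local}, and $\Theta(P_G)=(c_F(G))_F$.

\emph{Parts (c) and (a).} For frames $F$ and $F'$,
\[
\Theta(Q_F)_{F'}=\sum_{G\subseteq F}(-1)^{|G|}c_{F'}(G).
\]
For any $K\subseteq E$,
\[
\sum_{G\subseteq F}(-1)^{|G|}x_K(G)=\sum_{G\subseteq F\setminus K}(-1)^{|G|}=\one[F\subseteq K].
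\]
By Lemma~\ref{lem:poly}, $\Theta(Q_F)_{F'}$ is zero unless $F\subseteq F'$, and it is $\pm1$ when $F=F'$. Ordering frames by size makes this integer matrix triangular with determinant $\pm1$. This proves (c). It also shows that the $P_G$ span $\cW$, which completes (a).

\emph{Part (d).} Expand the determinant just computed by linearity in each row. It becomes a signed sum of the determinants $\det(\Theta(P_{G_F}))_{F\in\cF}$ over all choices $G_F\subseteq F$. At least one of them is nonzero.

\emph{Part (b).} Let $M_{F,F'}(p)=\Theta(P_{F,p})_{F'}$. The edges are sampled independently and $c_{F'}$ is multilinear. So $M_{F,F'}(p)$ is obtained from $c_{F'}$ by substituting $x_e=1-p$ for $e\in F$ and $x_e=1$ for $e\notin F$. By Lemma~\ref{lem:poly}, it is an integer polynomial in $p$ of degree at most $|F\cap F'|$. For $F=F'$ it has degree exactly $|F|$ and leading coefficient $\pm1$.

The term of $\det M(p)$ belonging to a permutation $\sigma$ of $\cF$ has degree at most $\sum_F|F\cap\sigma(F)|$. This is less than $\sum_F|F|$ unless $F\subseteq\sigma(F)$ for all $F$, which forces $\sigma$ to be the identity. Hence $\det M(p)$ is an integer polynomial with leading coefficient $\pm1$. Its rational roots are integers, so it does not vanish at any rational $p\in(0,1)$.
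\end{proof}

\propcomplete*
\begin{proof}[Proof of Proposition~\ref{prop:complete}]
(a) There is a profile with all entries positive. Hence the span of all profiles consists of all vectors whose sum over each seed set equals $P(o)$. These are the vectors satisfying \eqref{eq:local} whenever $A(d)=\emptyset$. Since the equations \eqref{eq:local} are independent, every profile is local if and only if every cascade with $A(d)\ne\emptyset$ is reduced.

Suppose every in-degree is $0$ or $n-1$, and let $v\in A(d)$. Every seed has an edge to $v$, and this edge lies in $F(d)$. So $d$ is reduced. Otherwise there are distinct nodes $u,v,w$ with $uv\in E$ and $wv\notin E$. Consider the cascade with seeds $u,w$ that activates only $v$, at time $1$. Its horizon vanishes outside $v$, so $w$ is idle.

(b) By (a), $\cW$ is the span of all profiles. The entries $P(o)$ and $P(d)$ with $A(d)\ne\emptyset$ are therefore free integer coordinates on $\cW\cap\Z^{\cD}$. The edgeless graph has coordinates $(1,0,\dots,0)$. The other layered graphs are the graphs $L(r)$ with layers $r^{-1}(0),r^{-1}(1),\dots$, where $r$ is a cascade with $A(r)\ne\emptyset$. It suffices to show that the square matrix $(P_{L(r)}(d))$, indexed by such $r$ and $d$, has determinant $\pm1$.

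A nonzero entry requires $A(d)\subseteq A(r)$. If $A(d)=A(r)$, then no seed of $d$ lies in $A(r)$, and the entry is $1$ exactly when $d=r$ on $A(r)$ and $S(d)\cap S(r)\ne\emptyset$. The matrix is therefore block triangular. It has one diagonal block for each choice of the set $A$ and the activation times on it. That block is $(\one[X\cap Y\ne\emptyset])$, indexed by the nonempty sets $X,Y\subseteq V\setminus A$. The identity
\[
\one[X\cap Y\ne\emptyset]=\sum_{Z\ne\emptyset}\one[Z\subseteq X]\,(-1)^{|Z|+1}\,\one[Z\subseteq Y]
\]
factors it into two unitriangular matrices and a diagonal matrix of signs.
\end{proof}

\propindependent*
\begin{proof}[Proof of Proposition~\ref{prop:independent}]
By Theorem~\ref{thm:main}(a), independence holds if and only if every subgraph is a frame. This requires $H$ to be acyclic, which we now assume. Every walk is then a path.

Suppose $F$ is not a frame. Let $\pi$ be a shortcut from $u$ to $v$ whose first edge is not in $F$. Since $u$ is a sender, it has out-degree at least two in $H$. No edge of $\pi$ lies in $F$, since no interior node is a sender. A longest path $\pi'$ of $F$ ending at $v$ has $\ell(\pi')=\lambda(v)\ge\ell(\pi)>0$. So $\pi,\pi'$ is a pair of the stated kind.

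Conversely, choose such a pair with $\pi$ having the fewest edges, and let $\pi$ run from $u$ to $v$. Its interior nodes have out-degree one, since otherwise a suffix of $\pi$ could replace it. The path $\pi'$ avoids them, since otherwise it would follow $\pi$ and have the same last edge.

If $u$ is not on $\pi'$, let $F$ consist of $\pi'$ and one out-edge of $u$ that is not on $\pi$. Then $\lambda(u)=0$ and $\lambda(v)\ge\ell(\pi')$, so $\pi$ is a shortcut whose first edge is missing. If $u$ is on $\pi'$, then $\pi$ and the part of $\pi'$ from $u$ onward are distinct, internally disjoint paths from $u$ to $v$. Let $F$ be one of them of maximum delay. The other is a shortcut whose first edge is missing. In both cases $F$ is not a frame.
\end{proof}

\thmcentrality*
\begin{proof}[Proof of Theorem~\ref{thm:centrality}]
As in~\cite{CT}, Bayesian centralities are exactly the restrictions to $\cC$ of linear maps. Indeed, suppose $\sum_i\alpha_iP_i=0$ with $P_i\in\cC$. The entry at $o$ gives $\sum_i\alpha_i=0$. Unless all $\alpha_i$ vanish, moving the negative terms to the other side and normalizing gives two equal convex combinations. Thus $\sum_i\alpha_i\psi(P_i)=0$, and $\psi$ extends linearly.

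(a) The $P_{F,p}$ lie in $\cC$ by convexity, and they form a basis of $\cW$. This proves the first two assertions. The span of fewer than $|\cF|$ profiles misses some $P_G$. A linear functional that vanishes on this span but not at $P_G$ can be added to any coordinate of $\psi$.

(b) Some linear functional vanishes on $\cW$ and equals $1$ at $P$. Add multiples of it to the coordinates of $\psi$.

(c) The linear functionals on $\cW$ are exactly the maps $P\mapsto\sum_F\gamma_F\widehat P(d_F)$, with unique coefficients, because $\Theta$ is an isomorphism. Such a functional has the value $\sum_F\gamma_Fc_F(G)$ at $P_G$. These values determine it, because the $P_G$ span $\cW$. Finally, every functional on $\cW$ extends to $\R^{\cD}$.
\end{proof}

\corsphere*
\begin{proof}[Proof of Corollary~\ref{cor:sphere}]
By its definition, $\psi[f]$ is linear, anonymous and conforming. The uniqueness assertions follow from Theorem~\ref{thm:centrality}(c) and Proposition~\ref{prop:complete}(a).

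Now let $H$ be a unit network with some in-degree different from $0$ and $n-1$. Put
\[
\eta(P)=\sum_{d\text{ non-reduced}}\big(\widehat P(d)-\widehat P(\bar d)\big).
\]
This functional vanishes on $\cW$ and is invariant under automorphisms of $H$. By the proof of Proposition~\ref{prop:complete}(a), the sum contains a term with $A(d)\ne\emptyset$. Since the equations \eqref{eq:local} are independent, $\eta$ is not a combination of those with $A(d)=\emptyset$. So $\eta$ is nonzero on some profile. Adding $\eta$ to every coordinate of $\psi[f]$ gives a second anonymous, Bayesian, conforming centrality.
\end{proof}

\propimpossible*
\begin{proof}[Proof of Proposition~\ref{prop:impossible}]
Let $e,e'\notin G$. Suppose that for every seed set, one of these two edges has no effect on the distances, whether or not the other is added to $G$. Then $P_G+P_{G+e+e'}=P_{G+e}+P_{G+e'}$. If a Bayesian centrality conforms with $\mu$, it follows that
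\begin{equation}\label{eq:square}
\mu(G)+\mu(G+e+e')=\mu(G+e)+\mu(G+e').
\end{equation}

For betweenness, take distinct nodes $s,v,w,t$, and let $G=\{sw,wt\}$, $e=sv$ and $e'=vt$. If $s$ is not a seed or $v$ is a seed, then $e$ has no effect. Otherwise $t$ is reached in $G$ by time $2$, and $e'$ cannot deliver earlier, so $e'$ has no effect. The betweenness of $v$ is $1/2$ in $G+e+e'$ and $0$ in the other three graphs. This contradicts \eqref{eq:square}.

For PageRank, let $G=\emptyset$, $e=ab$ and $e'=ba$. If $a$ is a seed then $e'$ has no effect, and otherwise $e$ has none. PageRank is the normalization to sum one of the solution of
\[
r_v=1+\alpha\sum_{u\to v}r_u/\deg^+(u).
\]
A third node is isolated in all four graphs. Its PageRank is $1/n$ with no edge, $1/(n+\alpha)$ with one edge, and $1/(n+\beta)$ with both, where $\beta=2\alpha/(1-\alpha)$. Equation \eqref{eq:square} would give
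\[
\frac1n+\frac1{n+\beta}=\frac2{n+\alpha}.
\]
Clearing denominators yields $2n\alpha=\beta(n-\alpha)$, that is, $n(1-\alpha)=n-\alpha$. This forces $n=1$, a contradiction.
\end{proof}

\end{document}
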